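# One head, infinitely many laws: the consequence operator of single-head Horn formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definite Horn formula is single-head if no two of its clauses have the same head. This article determines all laws of these formulae, where a law is an inclusion between sets of variables built by Boolean operations and the consequence operator. The valid laws are exactly those derivable from the Boolean and closure laws, a known convergence lemma and a new infinite family of loop laws. No collection of valid laws about a bounded number of sets derives them all. The same proofs axiomatize the AF fragment of the temporal logic CTL, and show that it has no finite axiomatization under modus ponens, substitution and replacement. Boolean combinations of inclusions are stronger than laws. A formula satisfies all valid ones if and only if it can be made single-head by splitting its variables into copies. Such a splitting is found in polynomial time when it exists. Finally, the convergence law alone guarantees that forgetting takes polynomial time.

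**Keywords:** logical forgetting, Horn formulae, closure operators, axiomatization.

## 1 Introduction

Forgetting a variable means dropping it from a formula and keeping all the formula says about the rest. Forgetting several variables from a definite Horn formula may enlarge it exponentially. Size and time are polynomial when the formula is single-head, that is, when no two clauses share their head [Lib20a].

Being single-head depends on the syntax, while forgetting does not. This led Liberatore [Lib20b] to study the formulae that are equivalent to a single-head one. He looked for a semantical description of them, like the description of Horn formulae by closure of their models under intersection [McK43]. He found several necessary conditions, and a counterexample to the sufficiency of each.

One of these conditions is the starting point of this article. Let $C(A)$ be the set of variables entailed by the set of variables $A$. Every single-head formula satisfies the following *convergence law* for all $A$ and $B$.

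$$C(A)\cap C(B)\subseteq C\big((A\cap C(B))\cup(B\cap C(A))\big)$$

The formula $F_1=\{a\to b,\ b\to c,\ c\to b\}$ satisfies it too, although it is not single-head equivalent. Some other law may tell $F_1$ apart, and may in turn have its own counterexample. Instead of chasing them one at a time, this article asks for the whole list. What are all the laws that $C$ obeys on single-head formulae? Which formulae cannot be told from single-head ones by conditions of this kind?

The contributions are the following.

- **A complete list of laws.** Besides the Boolean and closure laws and convergence, one family is needed. Its members say that a loop of clauses cannot be entered from elsewhere (Theorem 1).
- **No finite list.** For every $k$, some formula that is not single-head equivalent satisfies all valid universal conditions about $k$ sets (Theorem 2). This rules out a characterization in the style of McKinsey's, a possibility left open in [Lib20b].
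- **What universal conditions characterize.** A formula satisfies all valid ones exactly when it becomes single-head by splitting its variables into copies. This is also the conjunction of two necessary conditions from [Lib20b], and is decidable in polynomial time (Theorem 3).
- **Polynomial forgetting from convergence alone** (Theorem 5). This covers all single-head equivalent formulae without computing their single-head form.

Section 2 gives the definitions. Section 3 proves the list of laws complete. Section 4 shows that no finite list is, and carries both results over to temporal logic. Section 5 is about splitting and Section 6 about forgetting.

## 2 Preliminaries

A *formula* is a set of clauses $B\to x$ over a finite alphabet $V$, where $B\subseteq V$ and $x\in V\setminus B$. The set $B$ is the body, and may be empty. The variable $x$ is the head. A model is identified with its set of true variables. The complement $V\setminus A$ is written $\overline A$.

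The least model containing $A$ is denoted by $C(A)$, or by $C_F(A)$ when the formula matters. It is called $BCN(A,F)$ in [Lib20b]. Two formulae over $V$ are equivalent exactly when they have the same operator $C$. Every formula satisfies the *closure laws*:

$$A\subseteq C(A),\qquad C(C(A))\subseteq C(A),\qquad C(A\cap B)\subseteq C(A).$$

**Definition 1.** An *expression* is built from $\emptyset$ and from *letters*, which stand for sets of variables, by union, intersection, complement and $C$. A *law* is an inclusion between two expressions. A *universal condition* is a Boolean combination of such inclusions. A formula *satisfies* a law or condition if it holds for all values of the letters. A law or condition is *valid* if every single-head formula satisfies it.

Since "$A$ is a model" is the inclusion $C(A)\subseteq A$, a statement like "the intersection of two models is a model" is a universal condition with two letters. Valid conditions are satisfied by all single-head equivalent formulae.

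Single-head formulae are conveniently seen as graphs. A finite directed graph on $V$ defines a single-head formula: every $x$ that is not its own successor is the head of a clause, whose body is the set of successors of $x$. Every single-head formula arises this way, by giving a self-loop to each variable that is not a head. Edges thus go from heads to bodies. Up to this direction, $C$ is the closure operator that Gadouleau [Gad13] associates with a directed graph.

**Lemma 1.** *For the formula defined by a graph:*

1. *$x\in C(A)$ if and only if every infinite path from $x$ meets $A$;*
2. *if $x\in C(A)\setminus A$, all successors of $x$ are in $C(A)$.*

*Proof.* A set is a model exactly when every variable outside it has a successor outside it. Therefore, every $x\notin C(A)$ starts an infinite path outside $C(A)$. Conversely, if an infinite path from $x$ avoids $A$, the variables not on it form a model that contains $A$ but not $x$.

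For the second claim, a successor outside $C(A)$ would start an infinite path avoiding $A$. Prefixing $x$ to it would contradict the first claim. □

In an arbitrary formula, $A$ is a *generator* of $x$ if $x\in C(A)\setminus A$.

**Lemma 2.** *If $A$ is a generator of $x$, the formula contains a clause $B\to x$ with $C(B)\subseteq C(A)$.*

*Proof.* The set $C(A)\setminus\{x\}$ contains $A$, so it is not a model. It falsifies a clause, whose head is $x$ because $C(A)$ is a model. □

Condition 1 of [Lib20b] can be restated as follows.

**Condition 1 (least generator).** *For every variable $x$ that has a generator, the family $\{C(A)\mid A\text{ is a generator of }x\}$ has a least element.*

This element is denoted by $K_x$. The set $K_x\setminus\{x\}$ is a generator of $x$, and its closure is $K_x$. By Lemma 2, comparing the closures of the bodies of the clauses of head $x$ checks the condition and finds $K_x$ in polynomial time.

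The formula of minimal bodies $MIN(F)$ also comes from [Lib20b]. It contains $A\to x$ when $A$ is a generator of $x$ and no generator $B$ of $x$ satisfies $C(B)\subsetneq C(A)$ or $B\subsetneq A$. It is always entailed by $F$.

## 3 The laws

### 3.1 Convergence and loops

The trouble with $F_1$ is that $b$ and $c$ use up their clauses to entail each other. No clause is left for entering the loop from $a$. Liberatore points out this obstruction informally [Lib20b, Section 3.1]. Its general form needs several sets, since each variable of a loop may have its own side premises.

Suppose that each variable of a set $Y$ has a generator among $A_1,\dots,A_n$. In a single-head formula, the bodies of these variables lie in the sets $C(A_i)$. What is outside all these sets is then of no help in entering $Y$.

**Definition 2.** The *loop law of order $n$* is:

$$\text{if}\quad Y\subseteq\bigcup_{i=1}^n\big(C(A_i)\setminus A_i\big)\quad\text{then}\quad Y\cap C(\overline Y)\subseteq C\Big(\bigcup_{i=1}^n C(A_i)\setminus Y\Big).$$

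This is a law in the sense of Definition 1. It is equivalent to its conclusion with $Y$ replaced by $Y\cap\bigcup_i(C(A_i)\setminus A_i)$.

The formula $F_1$ violates the loop law of order two with $A_1=\{b\}$, $A_2=\{c\}$ and $Y=\{b,c\}$. The left-hand side is $\{b,c\}$ and the right-hand side is empty.

Both kinds of law follow from Lemma 1. The validity of convergence is due to Liberatore [Lib20b, Section 5.2].

**Lemma 3.** *The convergence law and the loop laws are valid.*

*Proof.* Let $x\in C(A)\cap C(B)$. Every infinite path from $x$ has a first variable $y$ in $A\cup B$. By Lemma 1(2), the path stays in $C(A)\cap C(B)$ up to and including $y$. Hence $y\in(A\cap C(B))\cup(B\cap C(A))$. Convergence follows by Lemma 1(1).

Let $Y$ satisfy the premise of the loop law, and let $x\in Y\cap C(\overline Y)$. Every infinite path from $x$ has a first variable $y$ outside $Y$. The variable before $y$ is in $Y$, hence in some $C(A_i)\setminus A_i$. By Lemma 1(2), $y\in C(A_i)\setminus Y$. The conclusion follows by Lemma 1(1). □

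### 3.2 Derivations and runs

The rest of this section proves that no other law is needed.

**Definition 3.** A law is *derivable* if it follows in equational logic from the axioms of Boolean algebras, the closure laws, the convergence law and the loop laws. An inclusion $s\subseteq t$ is read as the equation $s\cap t=s$.

A *lawful algebra* is a Boolean algebra, possibly infinite, with an operation $C$ satisfying these laws. Its operations and order are written as for sets. By Birkhoff's completeness theorem [Bir35], an equation follows from a set of equations exactly when it holds in all algebras satisfying them. A law that is not derivable therefore fails in some lawful algebra. The task is to turn this failure into a failure in a finite graph.

The first step extends convergence to several sets.

**Lemma 4.** *In a lawful algebra, let $k=C(a_1)\cap\dots\cap C(a_r)$ and $d=k\cap(a_1\cup\dots\cup a_r)$, where $r\ge1$. Then $C(d)=k$.*

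*Proof.* Since $d\subseteq C(a_i)$ for every $i$, the closure laws give $C(d)\subseteq k$. The converse is by induction on $r$. If $r=1$ then $d=a_1$. Otherwise, let $k'$ and $d'$ be the elements defined by $a_1,\dots,a_{r-1}$. Induction and convergence give

$$k=C(d')\cap C(a_r)\subseteq C\big((d'\cap C(a_r))\cup(a_r\cap k')\big)=C(d).\qquad\square$$

Fix a lawful algebra, values in it for the letters, and an expression $e$ whose value is not $\emptyset$. The value of an expression $u$ is written $[u]$. Let $\Sigma$ be the set of subexpressions of $e$.

The values of the members of $\Sigma$ generate a finite algebra under the Boolean operations. Its atoms are called *types*. For each $u\in\Sigma$, a type is either contained in $[u]$ or disjoint from it. The following terms apply to types $\alpha,\beta$ and to expressions $C(u),C(v)\in\Sigma$.

- $C(u)$ is *pending* at $\alpha$ if $\alpha\subseteq[C(u)]\setminus[u]$. Expressions of other forms are never pending.
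- $\beta$ *follows* $\alpha$ if $\beta\subseteq[C(u)]$ for every $C(u)$ pending at $\alpha$. Every type follows itself.
- $\alpha$ is *$v$-free* if it is disjoint from $[C(v)]$.
- A *$v$-run* is an infinite sequence of $v$-free types, each following the previous, in which every $C(u)\in\Sigma$ is not pending at infinitely many positions.

Types and pending expressions are standard tools of temporal tableaux [EH85]. A $v$-run is meant to become a path avoiding $v$. The loop laws guarantee that runs exist.

**Lemma 5.** *Every $v$-free type starts an ultimately periodic $v$-run.*

*Proof.* Call *walk* a finite sequence of $v$-free types, each following the previous. The main claim is that, for every $v$-free $\alpha$ and every $C(u)\in\Sigma$, some walk from $\alpha$ ends in a type where $C(u)$ is not pending.

Assume the contrary. Let $R$ be the set of types reachable by walks from $\alpha$, including $\alpha$. Let $z$ be their union. Then $z$ is not $\emptyset$, is disjoint from $[C(v)]$, and is contained in $[C(u)]\setminus[u]$. In particular $[u]\subseteq\overline z$, which gives

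$$z\subseteq[C(u)]\subseteq C(\overline z).$$

For $\beta\in R$, let $k_\beta$ and $d_\beta$ be the elements that Lemma 4 defines from the values $[w]$ such that $C(w)$ is pending at $\beta$. At least one such value exists, namely $[u]$. The type $\beta$ is contained in $k_\beta=C(d_\beta)$. It is disjoint from each of these $[w]$, hence from $d_\beta$. As a result,

$$z\subseteq\bigcup_{\beta\in R}\big(C(d_\beta)\setminus d_\beta\big).$$

The loop law of order $|R|$ applies. Since $z\subseteq C(\overline z)$, it gives

$$z\subseteq C\Big(\bigcup_{\beta\in R}k_\beta\setminus z\Big).$$

The element $k_\beta$ is the union of the types that follow $\beta$. The $v$-free ones are in $R$, and the others are contained in $[C(v)]$. Hence $k_\beta\setminus z\subseteq[C(v)]$. The closure laws now give $z\subseteq[C(v)]$, a contradiction. The claim is proved.

Applying the claim to each $C(u)\in\Sigma$ in turn gives a walk from $\alpha$ along which each of them is not pending at least once. Since types follow themselves, this walk can be taken to have at least one step. Fix such a walk for every $v$-free $\alpha$, and let $f(\alpha)$ be its last type. Joining the walks from $\alpha,f(\alpha),f(f(\alpha)),\dots$ gives a $v$-run. It is ultimately periodic because types are finitely many. □

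### 3.3 From runs to a formula

Fix a run as in Lemma 5 for every $C(v)\in\Sigma$ and every $v$-free type. These runs have finitely many suffixes.

Simply attaching the runs to each other is not enough. A path could switch from run to run forever, and keep an expression pending all along. To prevent this, each node only answers for the expressions that are needed at that node.

The *expansion* of $\Delta\subseteq\Sigma$ at a type $\alpha$ is the least superset of $\Delta$ that contains the immediate subexpressions of each of its members not pending at $\alpha$. Every member of the expansion is either in $\Delta$ or a proper subexpression of a member of $\Delta$ not pending at $\alpha$.

The nodes of the graph are called *states*. Each has a type and *tracks* a subset of $\Sigma$.

- The *root* has a type contained in $[e]$, and tracks the expansion of $\{e\}$ at that type.
- Every other state is a triple $(v,\rho,\Gamma)$, where $\rho$ is a suffix of one of the fixed $v$-runs. Its *lead* is $v$, its type is the first element of $\rho$, and it tracks $\Gamma$.

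Let $p$ be a state of type $\alpha$ that tracks $\Gamma$. It has one successor $(v,\rho',\Gamma')$ for each $C(v)\in\Gamma$ such that $\alpha$ is $v$-free.

- If $p$ has lead $v$, then $\rho'$ is the run of $p$ without its first element. Otherwise, it is the fixed $v$-run from $\alpha$ without its first element.
- The *seeds* of this step are $C(v)$ and the members of $\Gamma$ pending at $\alpha$. The set $\Gamma'$ is their expansion at the first type of $\rho'$.

The type of this successor follows $\alpha$ and is $v$-free. The states reachable from the root form a finite graph. Let $G$ be the single-head formula it defines.

**Lemma 6.** *Along every infinite path, the lead is eventually constant. From then on, the types of the path form a run.*

*Proof.* Let the $k$-th state of the path have type $\alpha_k$ and track $\Gamma_k$. For $k\ge1$, let $v_k$ be its lead and $\Delta_k\subseteq\Gamma_{k-1}$ be the seeds of the step entering it. An expression is *open at $k$* if it is in $\Delta_k$ and is not pending at $\alpha_k$. In particular, $C(v_k)$ is open at $k$.

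Let $w$ be a longest expression among those open infinitely often. Since $\Sigma$ is finite, for some $N\geq1$ no longer expression is open at any $k\ge N$.

For $k\ge N$, the expression $w$ is not a proper subexpression of one open at $k$. Therefore, $w\in\Gamma_k$ implies $w\in\Delta_k$. Since $\Delta_{k+1}\subseteq\Gamma_k$, also $w\in\Delta_{k+1}$ implies $w\in\Delta_k$. Being in infinitely many $\Delta_k$, the expression $w$ is in all of them from $N$ on.

Let $w$ be open at some $k\ge N$. It is not pending at $\alpha_k$, so it can be in $\Delta_{k+1}$ only by being $C(v_{k+1})$. It is then open at $k+1$. By induction, $w=C(v_l)$ for every $l>k$.

The second claim holds because a step that keeps the lead advances along the same run. □

Give each letter, as its value in $G$, the set of states whose type is contained in its value in the algebra. Let $u^G$ be the resulting value of an expression $u$.

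**Lemma 7.** *If a state $p$ of type $\alpha$ tracks an expression $t$, then $p\in t^G$ if and only if $\alpha\subseteq[t]$.*

*Proof.* The proof is by induction on $t$, for all states at once. The claim holds by definition for letters and for $\emptyset$. It holds for Boolean compounds because their immediate subexpressions are tracked. The remaining case is $t=C(u)$.

Assume first that $\alpha$ is $u$-free. Then $p$ has a successor of lead $u$, which again tracks $C(u)$ and has a $u$-free type. Repeating this step gives an infinite path from $p$. The expression $C(u)$ is pending nowhere on it, so all its states track $u$. Their types are disjoint from $[u]$. By induction the path avoids $u^G$, and $p\notin C(u)^G$ by Lemma 1.

Assume now $\alpha\subseteq[C(u)]$, and suppose that an infinite path from $p$ avoids $u^G$. Consider a state on it that tracks $C(u)$ and whose type is contained in $[C(u)]$. If $C(u)$ were not pending there, the type would be contained in $[u]$ and the state would track $u$. By induction, the state would be in $u^G$. Hence $C(u)$ is pending, and the next state also tracks $C(u)$ and has a type contained in $[C(u)]$.

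Starting from $p$, this proves $C(u)$ pending along the whole path. This contradicts Lemma 6 and the definition of a run. By Lemma 1, $p\in C(u)^G$. □

**Theorem 1.** *A law is satisfied by all single-head formulae if and only if it is derivable from the Boolean, closure, convergence and loop laws.*

*Proof.* Derivable laws are valid by Lemma 3. If $s\subseteq t$ is not derivable, the expression $e=s\cap\overline t$ takes a value other than $\emptyset$ in some lawful algebra. Let $G$ be the formula built from it. The root is in $e^G$ by Lemma 7. Hence the single-head formula $G$ violates the law. □

## 4 No finite list is enough

### 4.1 A loop that hides

The loop laws are infinitely many, but a few other laws might still replace them. The following formulae exclude this. Each contains a loop whose clauses can only be observed one at a time.

Let $n\ge2$ and $S=\{s_1,\dots,s_n\}$. The alphabet is $S\cup\{x_1,\dots,x_n,z\}$, and indices are modulo $n$. Let $\gamma_i$ be the clause $(S\setminus\{s_i\})\cup\{x_{i+1}\}\to x_i$. Define

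$$
\begin{aligned}
L_n&=\{\gamma_1,\dots,\gamma_n\}\cup\{S\cup\{z\}\to x_1,\ \ S\cup\{x_1\}\to z\},\\
G_j&=\{\gamma_i\mid i\ne j\}\cup\{S\cup\{z\}\to x_j,\ \ S\cup\{x_{j+1}\}\to z\}.
\end{aligned}
$$

The formula $L_n$ attaches $z$ to the side of the loop. The formula $G_j$ cuts the loop at $\gamma_j$ and inserts $z$ there. Each $G_j$ is single-head.

**Lemma 8.** *The formula $L_n$ violates the loop law of order $n$. Moreover, $C_{L_n}(A)=C_{G_j}(A)$ whenever $A\cap S\ne S\setminus\{s_j\}$.*

*Proof.* No variable of $S$ is a head. For the second claim, three cases are possible.

- If $A$ misses two or more variables of $S$, no clause of either formula applies.
- If $A\cap S=S\setminus\{s_i\}$ with $i\ne j$, only $\gamma_i$ may apply, and it is in both formulae.
- If $S\subseteq A$, both formulae make $x_1,\dots,x_n,z$ entail each other. The closure is $S$ if $A=S$, and the whole alphabet otherwise.

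For the first claim, let $A_i$ be the body of $\gamma_i$ and $Y=\{x_1,\dots,x_n\}$. In $L_n$, the closure of $A_i$ is $A_i\cup\{x_i\}$, so the premise of the loop law holds. Its left-hand side is $Y\cap C(S\cup\{z\})=Y$. Its right-hand side is $C(S)=S$. □

**Theorem 2.** *If $n>2^k$, the formula $L_n$ satisfies every valid universal condition with at most $k$ letters. It violates a valid law, and is therefore not single-head equivalent.*

*Proof.* Fix values for the letters. Since $n>2^k$, two different variables $s_j$ and $s_l$ belong to exactly the same ones among these sets. Call a set *balanced* if it contains both or neither of them.

Balanced sets are closed under the Boolean operations. They are closed under $C_{L_n}$ because neither variable is a head. No balanced set $A$ has $A\cap S=S\setminus\{s_j\}$. By Lemma 8 and induction, every expression has the same balanced value in $L_n$ and in $G_j$. A valid condition holds in $G_j$ for these values, and therefore in $L_n$.

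The second claim follows from Lemmas 3 and 8. □

**Corollary 1.** *No set of valid laws with a bounded number of letters derives all valid laws. No set of universal conditions with a bounded number of letters is satisfied exactly by the single-head equivalent formulae.*

The proof compares two formulae on the same alphabet, in which the expressions denote the very same sets. Theorem 2 therefore still holds if conditions may also test any property of these sets that does not depend on the formula. Being a singleton is such a property. Universally quantifying over single variables, each counted as a letter, does not help.

### 4.2 Inevitability

Lemma 1 identifies $C$ with the operator AF of the temporal logic CTL, which means "on every path, now or later". Laws become temporal formulae by reading inclusion as implication.

Full CTL has a finite axiomatization, which relies on the next-state operator [EH85]. Satisfiability in the fragment with AF alone is PSPACE-complete [MMTV09, Lüc15]. Zanardo [Zan90] gave an infinite axiomatization of Peircean branching-time logic, which has a similar operator in a richer language and over more general time structures. No axiomatization of AF alone appears to have been given.

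**Corollary 2.** *Consider the CTL formulae whose only temporal operator is AF, over structures where every state has a successor. Let the rules be modus ponens, uniform substitution and replacement of equivalents. The valid formulae are exactly those provable from the tautologies, $\neg\mathrm{AF}\bot$ and the closure, convergence and loop laws. No set of valid axioms with a bounded number of letters proves them all.*

*Proof.* The closure laws and $\neg\mathrm{AF}\bot$ hold in these structures. So do the other laws, since the proof of Lemma 3 only uses the description of $C$ by paths.

The Lindenbaum algebra of the system is lawful and satisfies $C(\emptyset)=\emptyset$. If $\varphi$ is not provable, $e=\overline\varphi\cap\overline{C(\emptyset)}$ has a value other than $\emptyset$ in it. Build the graph of Section 3.3 from $e$. The root tracks $C(\emptyset)$ and its type is $\emptyset$-free, so it has a successor. Every other state has a successor with its own lead. By Lemma 7, $\varphi$ is false at the root.

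For the last claim, every variable has a successor in the graph of $G_j$. By the proof of Theorem 2, a valid formula with at most $k$ letters always evaluates to the whole alphabet in $L_n$ when $n>2^k$. The three rules preserve this property. The loop law of order $n$ does not have it. □

The situation is different when every state has exactly one successor. The logic is then Prior's Diodorean logic of discrete time, which is S4.3 plus a single axiom due to Dummett [Bul65]. Convergence plays the role of the linearity axiom of S4.3. The formula $F_1$ corresponds to a frame refuting Dummett's axiom: a cluster of two points followed by a third. Theorem 2 shows that this single axiom has no finite counterpart for bodies of arbitrary size.

## 5 One head for each copy

### 5.1 Splitting variables

Universal conditions with boundedly many letters do not capture single-head equivalence. This section determines what all of them together capture.

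A universal condition is about sets. It does not notice if a variable is replaced by several copies that are always given together and always derived together. Each copy, however, may be the head of its own clause.

**Definition 4.** A *splitting* of a formula $F$ over $V$ is a formula $G$ over an alphabet $W$, with a surjective map $\pi:W\to V$, such that for every $A\subseteq V$

$$C_G(\pi^{-1}(A))=\pi^{-1}(C_F(A)).$$

The elements of $\pi^{-1}(x)$ are the *copies* of $x$. A formula is *splittable* if it has a single-head splitting.

Single-head equivalence is the case of one copy for each variable. Splittability turns out to have a simple semantical description. Every derivation must be able to start with a step that is compatible with all other ways of deriving the same variable.

**Condition 2 (first step).** *For every set $X$ that is not a model, some $x\in C(X)\setminus X$ satisfies $x\in C(X\cap C(A))$ for every generator $A$ of $x$.*

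**Lemma 9.** *A splittable formula satisfies all valid universal conditions. A formula that satisfies all valid universal conditions satisfies the first-step condition.*

*Proof.* The map $\pi^{-1}$ commutes with the Boolean operations and with $C$. Since $\pi$ is surjective, it preserves and reflects inclusion. Values that falsify a condition in $F$ are therefore mapped to values that falsify it in every splitting of $F$. This proves the first claim.

For the second, consider the following universal condition.

$$\text{if}\quad C(X)\setminus X\subseteq\bigcup_{i=1}^n\Big(C(A_i)\setminus\big(A_i\cup C(X\cap C(A_i))\big)\Big)\quad\text{then}\quad C(X)\subseteq X$$

It is valid. If $X$ is not a model of a single-head formula, some $x\notin X$ has all its successors in $X$. This variable is in $C(X)\setminus X$. Whenever $A_i$ is a generator of $x$, these successors are also in $C(A_i)$ by Lemma 1(2), so $x\in C(X\cap C(A_i))$. Hence $x$ is not in the union.

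The first-step condition is the instance where $A_1,\dots,A_n$ are all subsets of the alphabet. □

**Lemma 10.** *If $F$ satisfies the first-step condition, it satisfies the least-generator condition and is equivalent to $MIN(F)$.*

*Proof.* Let $K$ be minimal among the closures of the generators of $x$, and let $X=K\setminus\{x\}$. Then $C(X)\setminus X=\{x\}$. For every generator $A$ of $x$, the first-step condition makes $X\cap C(A)$ a generator of $x$. Its closure is contained in $K\cap C(A)$, and equals $K$ by minimality. Hence $K\subseteq C(A)$, which proves the least-generator condition.

Since $F$ entails $MIN(F)$, it remains to show that every set $X$ that is not a model of $F$ falsifies $MIN(F)$. Take the variable $x$ given by the first-step condition. The generator $K_x\setminus\{x\}$ gives $x\in C(X\cap K_x)$. Let $B$ be an inclusion-minimal generator of $x$ within $X\cap K_x$. Its closure is $K_x$. The clause $B\to x$ is therefore in $MIN(F)$, and $X$ falsifies it. □

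### 5.2 The algorithm

The way back from these two properties to a splitting is constructive. It makes one layer of copies for each body of $F$. A layer derives the consequences of its body, and takes all other variables from the next layer. Serving several goals in rotation in this way is another device from temporal tableaux [EH85].

Let $B_1,\dots,B_m$ be the distinct bodies of $F$. The empty formula is single-head, so $m\ge1$ is assumed. The copies of $x$ are $x^1,\dots,x^m$, with superscripts modulo $m$.

**Algorithm 1.** $SPLIT(F)$

1. Compute the sets $K_x$. Fail if the least-generator condition does not hold.
2. For each $i=1,\dots,m$, set $X=B_i$. While $X\ne C(B_i)$:
   - choose $x\in C(B_i)\setminus X$ such that $x\in C(X\cap K_x)$, and fail if none exists;
   - set $T_{i,x}=X\cap K_x$, and then add $x$ to $X$.
3. Return the formula defined by the following graph:
   - if $B_i$ is a generator of $x$, the successors of $x^i$ are the copies $y^i$ with $y\in T_{i,x}$ (*descending* edges);
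   - otherwise, the only successor of $x^i$ is $x^{i+1}$ (a *shifting* edge).

The algorithm computes polynomially many closures, and therefore takes polynomial time.

**Lemma 11.** *If $F$ satisfies the least-generator condition and is equivalent to $MIN(F)$, the algorithm does not fail, whatever its choices.*

*Proof.* Only Step 2 needs checking. A set $X$ with $B_i\subseteq X\subsetneq C(B_i)$ is not a model, so it falsifies a clause $B\to x$ of $MIN(F)$. The definition of $MIN(F)$ forces $C(B)=K_x$. Hence $B\subseteq X\cap K_x$, and $x$ can be chosen. □

**Lemma 12.** *If the algorithm does not fail, its result $G$ is a single-head splitting of $F$.*

*Proof.* The result is single-head because it is defined by a graph. In this proof, $C$ without a subscript is $C_F$.

Let $M$ be a model of $F$ and $x\notin M$. Every copy $x^i$ has a successor outside $\pi^{-1}(M)$. This is clear if its edge is shifting. Otherwise, $x\in C(T_{i,x})$ implies $T_{i,x}\not\subseteq M$. Hence $\pi^{-1}(M)$ is a model of $G$. Taking $M=C(A)$ proves $C_G(\pi^{-1}(A))\subseteq\pi^{-1}(C(A))$.

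The converse inclusion is first proved for a body $A=B_j$. If it fails, Lemma 1 gives an infinite path that starts from a copy of a variable of $C(B_j)$ and avoids $\pi^{-1}(B_j)$.

This path only visits copies of variables of $C(B_j)\setminus B_j$. Indeed, if $y$ is such a variable then $B_j$ is a generator of $y$, so $K_y\subseteq C(B_j)$. The successors of a copy of $y$ are copies of $y$ or of variables of $K_y$.

A descending edge in layer $i$ leads to a variable that entered $X$ earlier in the $i$-th iteration of Step 2. The path cannot end with infinitely many consecutive edges of this kind. It therefore takes infinitely many shifting edges, and one of them leaves a copy $y^j$ in layer $j$. But $B_j$ is a generator of $y$, so $y^j$ has no shifting edge. This contradiction proves the inclusion for $B_j$.

Now let $A$ be arbitrary. Let $M$ be the set of variables whose copies are all in $C_G(\pi^{-1}(A))$. It contains $A$. If it contains a body $B_j$, it contains $C(B_j)$ by what has just been proved. Hence $M$ is a model of $F$, and $C(A)\subseteq M$. □

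**Theorem 3.** *The following are equivalent for every definite Horn formula $F$:*

1. *$F$ is splittable;*
2. *$F$ satisfies every valid universal condition;*
3. *$F$ satisfies the first-step condition;*
4. *$F$ satisfies the least-generator condition and is equivalent to $MIN(F)$.*

*They are decidable in polynomial time. If they hold and $F$ has $m\ge1$ distinct bodies, a single-head splitting with $m$ copies of each variable is computable in polynomial time.*

*Proof.* Lemma 9 proves that 1 implies 2 and that 2 implies 3. Lemma 10 proves that 3 implies 4. By Lemma 11, 4 implies that Algorithm 1 succeeds. By Lemma 12, its success implies 1. □

Both parts of the fourth statement appear in [Lib20b] as necessary to single-head equivalence. The theorem tells exactly what they amount to together.

The formula $MIN(F)$ is a close relative of the $E$-base of a closure system [ANR13], which also retains generators of minimal closure. The $E$-base may fail to represent its system. Adaricheva and Vilmin [AV25] study when it does.

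### 5.3 Four classes of formulae

Call a formula *lawful* if it satisfies all valid laws, and *convergent* if it satisfies the convergence law. Examples with at most four variables separate the classes met so far.

**Theorem 4.** *The following inclusions between classes of formulae are all strict:*

$$\text{single-head equivalent}\ \subsetneq\ \text{splittable}\ \subsetneq\ \text{lawful}\ \subsetneq\ \text{convergent}.$$

*Proof.* The inclusions follow from Definition 4, Lemma 9 and Lemma 3.

*A convergent formula that is not lawful.* The formula $F_1$ violates a loop law, as shown in Section 3.1. Its models form a chain, so $C(A)\subseteq C(B)$ can be assumed when checking convergence. Then $A\cap C(B)=A$, and the law holds.

*A lawful formula that is not splittable.* Let $F_2=\{ab\to x,\ ay\to x,\ bx\to y\}$. The generators of $x$ are the sets without $x$ that contain $\{a,b\}$ or $\{a,y\}$. Those of $y$ are obtained by exchanging $a$ with $b$ and $x$ with $y$. The variables $a$ and $b$ have none. Thus $K_x=\{a,x,y\}$ and $K_y=\{b,x,y\}$.

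The first-step condition fails on $X=\{a,b\}$, because $X\cap K_x=\{a\}$ and $X\cap K_y=\{b\}$ are models.

For convergence, let $D=(A\cap C(B))\cup(B\cap C(A))$. A variable of $C(A)\cap C(B)$ is either in $D$ or has both $A$ and $B$ as generators. By symmetry, let it be $x$ in the second case. Both sets contain $a$ and entail $y$. If one contains $y$, then $\{a,y\}\subseteq D$. Otherwise, $\{a,b\}\subseteq D$. Either way, $x\in C(D)$.

The premise of a loop law implies $Y\subseteq\{x,y\}$, and implies that $U=\bigcup_iC(A_i)$ contains $K_w$ for every $w\in Y$. If $Y=\{w\}$, then $U\setminus Y$ contains the generator $K_w\setminus\{w\}$. If $Y=\{x,y\}$, it contains $\{a,b\}$. The case $Y=\emptyset$ is trivial. The loop laws hold, and $F_2$ is lawful by Theorem 1.

*A splittable formula that is not single-head equivalent.* Let $F_3$ comprise all clauses with a body of size two over four variables. Every generator entails all variables, so the first-step condition holds. The sets of size at most one are models, while the six pairs are not. An equivalent formula therefore has each pair as the body of a clause. Six clauses cannot have different heads among four variables. □

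Up to renaming, $F_2$ results from forgetting $d$ from $\{ab\to x,\ bx\to c,\ ac\to d,\ d\to x\}$, the main counterexample of [Lib20b]. It is also a known example of a failing $E$-base [ANR13, Example 27]. Theorem 4 adds that no valid law detects it.

## 6 Forgetting only needs convergence

The reason for single heads is efficient forgetting. The largest of the four classes already ensures it.

A formula $F'$ over $W\subseteq V$ *expresses forgetting* $V\setminus W$ from $F$ if its models are the sets $M\cap W$, where $M$ ranges over the models of $F$. Equivalently, $C_{F'}(A)=C_F(A)\cap W$ for every $A\subseteq W$.

**Lemma 13.** *A formula is convergent if and only if every result of forgetting zero or more variables from it satisfies the least-generator condition.*

*Proof.* For two sets $A$ and $B$, let $D=(A\cup B)\cap C(A)\cap C(B)$. Convergence says $C(A)\cap C(B)\subseteq C(D)$.

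Forgetting variables outside $A\cup B$ does not change $D$. Convergence is therefore preserved by forgetting. In a convergent formula, if $A$ and $B$ are generators of $x$ then so is $D$, and $C(D)\subseteq C(A)\cap C(B)$. The closures of the generators of $x$ form a finite family that is directed downwards. It has a least element if it is not empty.

Conversely, let $x\in C(A)\cap C(B)$. If $x\in A\cup B$, then $x\in D$. Otherwise, forget all variables outside $A\cup B\cup\{x\}$. The least-generator condition gives a generator of $x$ that is contained in $A\cup B$ and is entailed by both $A$ and $B$. It is a subset of $D$, so $x\in C(D)$. □

Forgetting may grow exponentially because a variable has to be replaced by each of its bodies [Lib20a]. With a least generator, one replacement suffices, provided that every body is given all its consequences as heads.

Let $F$ satisfy the least-generator condition, and let $x$ be the variable to forget. If $x$ has a generator, Lemma 2 gives a clause $P\to x$ of $F$ with $C(P)=K_x$. For every body $B$ of $F$, let

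$$B'=\begin{cases}B&\text{if }x\notin B,\\ (B\setminus\{x\})\cup P&\text{if }x\in B.\end{cases}$$

If $x$ has no generator, the bodies containing $x$ are discarded instead. Let $F'$ comprise the clauses $B'\to y$ with $y\in C_F(B')\setminus(B'\cup\{x\})$.

**Lemma 14.** *The formula $F'$ expresses forgetting $x$ from $F$.*

*Proof.* The formula $F'$ is entailed by $F$ and does not mention $x$. Removing $x$ from a model of $F$ therefore gives a model of $F'$.

Conversely, let $M\subseteq V\setminus\{x\}$ be a model of $F'$. This means that $B'\subseteq M$ implies $C_F(B')\subseteq M\cup\{x\}$. The claim is that $M$ or $M\cup\{x\}$ is a model of $F$.

Suppose that $M$ falsifies a clause $B\to y$ of $F$. Then $B'=B$, which forces $y=x$. Hence $B$ is a generator of $x$, and $P\subseteq C_F(B)\setminus\{x\}\subseteq M$.

Let $E$ be any body of $F$ contained in $M\cup\{x\}$. Then $E'\subseteq M$. Since $P$ entails $x$, it follows that $C_F(E)\subseteq C_F(E')\subseteq M\cup\{x\}$. This proves that $M\cup\{x\}$ is a model of $F$. □

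**Theorem 5.** *Any set of variables can be forgotten from a convergent formula in polynomial time, without increasing the number of distinct bodies. In particular, this holds for every single-head equivalent formula.*

*Proof.* Forget the variables one at a time by Lemma 14. Every intermediate formula satisfies the least-generator condition by Lemma 13. Each body produces at most one new body. If the input has $m$ distinct bodies, every intermediate formula has at most $m|V|$ clauses. Each step takes polynomial time, and the steps are at most $|V|$. □

Convergence need not be checked in advance. The least-generator condition is tested at each step. If all tests pass, the result is correct. If one fails, the input was not convergent.

The polynomial bound in [Lib20b] is for formulae that are both single-head equivalent and inequivalent, meaning that equivalent sets are equivalent to their intersection. The method of [Lib20c] drops the second requirement, but may take exponential time. Both first look for a single-head form. Theorem 5 also applies to formulae such as $F_1$, $F_2$ and $F_3$, which have none.

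## 7 Conclusions

The laws of single-head formulae come from two facts. Different derivations of a variable pass through a common set, and a loop is entered only through the bodies of its own variables. The first is a single law. The second is a family of laws, and no valid laws about boundedly many sets replace it.

This puts a limit on the search for a semantical characterization begun in [Lib20b]. Every finite collection of necessary universal conditions has a counterexample, and $L_n$ is one for all large $n$. Even all of them together are not sufficient, since they do not count the copies of a variable. They characterize the splittable formulae, which the first-step condition describes at once by using an existential quantifier.

Whether a single condition with alternating quantifiers over sets characterizes single-head equivalence itself is not settled here. It would have to reject $F_3$, whose only defect is having too few heads. Efficient forgetting does not depend on the answer, since convergence already guarantees it.

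## References

[ANR13] K. Adaricheva, J. B. Nation and R. Rand. Ordered direct implicational basis of a finite closure system. *Discrete Applied Mathematics* 161, 2013.

[AV25] K. Adaricheva and S. Vilmin. The E-base of finite semidistributive lattices. arXiv:2502.04146, 2025.

[Bir35] G. Birkhoff. On the structure of abstract algebras. *Proceedings of the Cambridge Philosophical Society* 31, 1935.

[Bul65] R. A. Bull. An algebraic study of Diodorean modal systems. *Journal of Symbolic Logic* 30, 1965.

[EH85] E. A. Emerson and J. Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. *Journal of Computer and System Sciences* 30, 1985.

[Gad13] M. Gadouleau. Closure solvability for network coding and secret sharing. *IEEE Transactions on Information Theory* 59, 2013.

[Lib20a] P. Liberatore. Common equivalence and size after forgetting. arXiv:2006.11152, 2020.

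[Lib20b] P. Liberatore. One head is better than two: a polynomial restriction for propositional definite Horn forgetting. arXiv:2009.07497, 2020.

[Lib20c] P. Liberatore. Reconstructing a single-head formula to facilitate logical forgetting. arXiv:2012.10191, 2020.

[Lüc15] M. Lück. Quirky quantifiers: optimal models and complexity of computation tree logic. arXiv:1510.08786, 2015.

[McK43] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic* 8, 1943.

[MMTV09] A. Meier, M. Mundhenk, M. Thomas and H. Vollmer. The complexity of satisfiability for fragments of CTL and CTL\*. *International Journal of Foundations of Computer Science* 20, 2009.

[Zan90] A. Zanardo. Axiomatization of 'Peircean' branching-time logic. *Studia Logica* 49, 1990.
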